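# Self-Scored Training Subsets Need $\sqrt{pN}$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation has been proposed as a way to choose a small, representative subset of a training set. The delete-one measure of a subset is computed from that subset alone. We ask how large a subset must be if it is chosen by any score with this property and is to train a network as well as the whole dataset does. For regular networks with $p$ weights and $N$ examples with Gaussian noise, the threshold is $\sqrt{pN}$, uniformly in $p$. The best self-scored subset of size $n$ asymptotically attains the full-sample Integrated Mean Squared Error (IMSE) if and only if $n/\sqrt{pN}\to\infty$. Below the threshold it is worth $n^2/p$ random examples, up to a logarithmic factor. In contrast, hold-out cross-validation reaches the order of the full-sample IMSE with subsets of size $O(p)$.

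## 1 Summary

Plutowski, Sakata and White [1] relate the delete-one and hold-out measures of a training set to its IMSE, and suggest that either measure could be used to select a subset of the data. Their results concern a training set specified in advance. They leave open what happens when a measure is optimized over subsets.

For this purpose the two measures differ. The hold-out measure compares a subset with other data. The delete-one measure is a *self-score*, since it looks only at the subset being judged. Training error, $k$-fold cross-validation, information criteria and determinant design criteria are also self-scores. We therefore ask:

> If a subset of at most $n$ of the $N$ examples is chosen by the best possible self-score, what is the IMSE of the network trained on it?

A random subset gives IMSE about $\sigma^2p/n$, where $\sigma^2$ is the noise variance. A subset has no direct way to tell whether it resembles the discarded data, so one might expect little improvement. In fact the rate is squared. Up to a logarithmic factor in the second term, the answer is of order
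$$\frac pN+\frac{p^2}{n^2}.$$
The logarithm is that of $pN/n^2$, so it does not affect the threshold $n=\sqrt{pN}$. We also show that no fixed multiple of $\sqrt{pN}$ gives full efficiency, and that every diverging multiple does.

The lower bounds rest on a delete-one argument. The upper bound rests on the observation that the winner of a contest among all $m$-tuples of examples reveals a full-sample average to accuracy $1/m$. A random $m$-tuple gives only $1/\sqrt m$.

## 2 Definitions

### 2.1 Learning Task

Let $\mathbf W$ be the closed unit ball of $\Re^p$, and let $f:\mathbf X\times\mathbf W\to\Re$ be a measurable network function.

**Assumption 1** *The examples $Z_i=(X_i,Y_i)$ are i.i.d., with $X\sim\mu$ and $Y=f(X,w^*)+\varepsilon$ for an unknown $w^*$ with $|w^*|\le1/2$. The noise is independent of $X$. It has variance $\sigma^2$ and an even, positive, continuously differentiable density $q$.*

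Write $f_w=f(X,w)$, $r_w=Y-f_w$ and $\psi=-q'/q$. For a set $S$ of indices, write $Z_S=(Z_i)_{i\in S}$.

### 2.2 Network Model

Derivatives are taken in the weights. We use $\|\cdot\|$ for the operator norm and $\|\cdot\|_k$ for the $L^k$ norm, and put $\|V\|_e=\inf\{t>0:Ee^{|V|/t}\le2\}$.

**Assumption 2** *The function $f(x,\cdot)$ is twice continuously differentiable. There is $K\ge1$ such that, for all $x$, all $v,w\in\mathbf W$ and all unit vectors $a$:*

1. *$\|f_w-f_v\|_2\ge|w-v|/K$, and $\sigma\ge1/K$;*
2. *$\|\nabla^2f(x,w)\|\le K$, and $\|\nabla^2f(x,w)-\nabla^2f(x,v)\|\le K|w-v|$;*
3. *with $\xi=a\cdot\nabla f_w$, each of $\varepsilon$, $\xi^2$, $\varepsilon\xi$ and $\psi(\varepsilon)\xi$ has $\|\cdot\|_e\le K$.*

With Gaussian noise, this covers networks linear in isotropic sub-Gaussian features, with $K$ independent of $p$. With Gaussian or logistic noise, it covers any fixed smooth network on a compact input space, restricted to a small ball around weights at which $E[\nabla f\nabla f^\top]$ is nonsingular. The ball is then rescaled to $\mathbf W$.

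Throughout, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line.

### 2.3 Least-Squares Estimator

Let $l(Z_S)$ be any measurable minimizer over $\mathbf W$ of $\sum_{i\in S}(Y_i-f(X_i,w))^2$, and let $\hat w_m=l(Z_1,\dots,Z_m)$. Selected examples are never reweighted.

## 3 Integrated Mean Squared Error

Put $ISE(w)=\int(f(x,w)-f(x,w^*))^2\,\mu(dx)$. For an estimator $\hat w$ with values in $\mathbf W$, define
$$IMSE(\hat w)=\sup_{|w^*|\le1/2}E[ISE(\hat w)].$$
The supremum prevents a selection rule from profiting by a guess of $w^*$. Our benchmark is $IMSE_N=IMSE(\hat w_N)$, whose behavior is standard.

**Lemma 1** *Let Assumptions 1 and 2 hold, with $m\ge Cp$. Then $\|\hat w_m-w^*\|_4\le C\sqrt{p/m}$ and*
$$\left|IMSE_m^{1/2}-\sigma\sqrt{p/m}\right|\le Cp/m.$$

## 4 Subset Selection

Plutowski and White [2] select concise training sets from noiseless data. If the selector may consult the entire dataset, very small subsets can suffice: $2p$ weighted examples reproduce the optimal linear least-squares loss [3], and approximate compression schemes of size linear in $p$ exist [4]. Inane et al. [5] study the statistical cost of selecting with validation data. A classical self-scored procedure is least trimmed squares [6], which was designed for robustness.

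The closest theory is that of *stable*, or *preferent*, sample compression, in which removing an unselected example leaves the output unchanged [7, 8, 9]. That theory bounds generalization error in terms of the compression size, and recent work establishes tightness of such bounds [10]. Lower bounds on the size itself are known for noiseless classification [11]. We know of no earlier determination of the size needed for efficient regression.

### 4.1 Self-Scores

A *self-score of size $n$* assigns a value $\Phi(S,Z_S,U)\in(-\infty,\infty]^k$ to each nonempty $S\subset\{1,\dots,N\}$ with $|S|\le n$. Here $\Phi$ is measurable and does not depend on $w^*$, and $U$ is auxiliary randomness independent of the data. Values are compared lexicographically, and remaining ties are broken by a fixed ordering of subsets. Let $\hat S$ be the minimizer, and put
$$IMSE^*_{N,n}=\inf_\Phi\,IMSE\big(l(Z_{\hat S})\big).$$
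The delete-one measure is the case
$$\Phi=\frac1n\sum_{i\in S}\big(Y_i-f(X_i,l(Z_{S\setminus\{i\}}))\big)^2\quad\text{for }|S|=n,$$
with $\Phi=\infty$ otherwise.

### 4.2 Stability

Call an estimator $\hat w=\hat w(Z_1,\dots,Z_N,U)$ *$n$-stable* if there are estimators $\hat w_{-i}$, not depending on $Z_i$, such that $\hat w\ne\hat w_{-i}$ for at most $n$ indices $i$.

The fit $l(Z_{\hat S})$ is $n$-stable: take $\hat w_{-i}$ to be the fit on the best-scoring subset that omits $i$. The output of any stable compression scheme of size $n$ with values in $\mathbf W$ is also $n$-stable, whatever its reconstruction rule.

## 5 Lower Bounds for Self-Scored Subsets

Let $s_i=\psi(\varepsilon_i)\nabla f(X_i,w^*)$ be the gradient of the log-likelihood of the $i$th example, and let $T_I=\sum_{i\in I}s_i$. A stable estimator reveals little about such sums.

**Lemma 2** *Let Assumptions 1 and 2 hold, and let $\hat w$ be $n$-stable. For every $w^*$, every $I\subset\{1,\dots,N\}$ and every $B\ge0$,*
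$$E\big|E[T_I\mid\hat w,Z_{I^c}]\big|\le2B\sum_{i\in I}\Pr(\hat w\ne\hat w_{-i})+Ce^{-cB}\sqrt{p|I|}+Cp.$$
*The last two terms may be dropped if $|s_1|\le B$ almost surely.*

The proof adapts the leave-one-out argument for support vectors [12]. We combine it with the integration by parts behind the van Trees inequality [13], much as the score attack does in differential privacy [14].

**Theorem 1 (Rate Lower Bound)** *Let Assumptions 1 and 2 hold, with $p\le n\le N$. Every $n$-stable estimator satisfies*
$$IMSE(\hat w)\ge c\left(\frac pN+\frac{p^2}{n^2\log^2(e+pN/n^2)}\right).$$
*The logarithm may be omitted if $|s_1|\le K$ almost surely for every $w^*$.*

Applying Lemma 2 to a small block of examples shows that a loss persists above $\sqrt{pN}$.

**Theorem 2 (Loss of Efficiency)** *Let Assumptions 1 and 2 hold, with Gaussian noise and $p\le n\le N$. Every $n$-stable estimator satisfies*
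$$IMSE(\hat w)\ge\frac{\sigma^2p}N\left(1+c\min\Big\{1,\frac{pN}{n^2}\Big\}-C\Big(\frac pN\Big)^{1/3}\right).$$

## 6 Attainment by a Self-Score

The construction is built from the following contest, which we call a *race*.

**Lemma 3** *Fix examples $z_1,\dots,z_N$, an integer $m\ge1$, and a finite family $(\omega_a)_{a\in\mathbf A}$ of functions with values in $[B,3B]$, where $B>0$. Put $\bar\omega_a=N^{-1}\sum_i\omega_a(z_i)$ and $\bar\omega_*=\max_a\bar\omega_a$. For $a\in\mathbf A$ and $\mathbf i\in\{1,\dots,N\}^m$, let $U_{a,\mathbf i}$ be independent standard exponential variables. Let $(\hat a,\hat{\mathbf i})$ minimize*
$$U_{a,\mathbf i}\Big/\prod_{j=1}^m\omega_a(z_{i_j}),\tag{1}$$
*and let $\Lambda$ be the minimum. Let $\hat\omega$ be the point of $[B,3B]$ nearest to $\Lambda^{-1/m}/N$. Then $\zeta=|\hat\omega-\bar\omega_*|+(\bar\omega_*-\bar\omega_{\hat a})$ satisfies*
$$\|\zeta\|_2\le CB(1+\log|\mathbf A|)/m.$$
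*Moreover, $\Pr(\hat{\mathbf i}=\mathbf i)\le(3/N)^m$ for every $\mathbf i$.*

Estimating a sum from a minimum of exponentials is due to Cohen [15], and the law of $\hat a$ is an exponential mechanism [16]. Consistent sampling of tuples appears in [17]. Random tuples of length $\sqrt N$ also underlie Talagrand's random monotone functions [18].

The value (1) can be computed from the competing tuple alone. We use successive races to run gradient descent on the full-sample error, and then add examples that steer the least-squares fit of the subset to the result.

**Theorem 3 (Attainment)** *Let Assumptions 1 and 2 hold, with $Cp\le n\le N$. There is a self-score of size $n$, depending only on $f,K,n,N$, such that for every $w^*$,*
$$\big\|l(Z_{\hat S})-\hat w_N\big\|_2\le C\,\frac pn\log\Big(e+\frac{n^2}{pN}\Big).\tag{2}$$
*In particular, $IMSE^*_{N,n}\le C(p/N+p^2/n^2)$.*

For a fixed network with bounded gradient and logistic noise, Theorems 1 and 3 give the exact order $1/N+1/n^2$. For Gaussian noise we obtain the threshold.

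**Theorem 4 (The $\sqrt{pN}$ Threshold)** *Consider any sequence of problems satisfying Assumptions 1 and 2 with a common $K$, Gaussian noise, $p\le n\le N$ and $p/N\to0$. Then*
$$\frac{IMSE_N}{IMSE^*_{N,n}}\to1\iff\frac n{\sqrt{pN}}\to\infty,\qquad\quad\frac{IMSE_N}{IMSE^*_{N,n}}\to0\iff\frac n{\sqrt{pN}}\to0.$$

## 7 Selection by Hold-Out Cross-Validation

The threshold is a consequence of self-scoring. Much smaller subsets suffice when the score may consult other data.

**Proposition 1** *Let Assumptions 1 and 2 hold, with Gaussian noise, $Cp\le n\le N$ and $M\ge Cp$. Among subsets of size $n$, let $\tilde S$ minimize the squared error of $l(Z_S)$ on $M$ further examples. Then*
$$IMSE\big(l(Z_{\tilde S})\big)\le C\,(p/M+n^2/N^2).$$

With an even split of the data and $n=\lceil Cp\rceil$, this has the order of the full-sample IMSE.

## 8 Conclusion

The two cross-validation measures are not interchangeable for subset selection. A hold-out set identifies $O(p)$ examples that train the network to the full-sample order of accuracy. The delete-one measure, like every self-score, needs at least of order $\sqrt{pN}$. Beyond that size a suitable self-score is fully efficient.

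The attaining score is randomized, and we make no claim that it is practical to optimize or that the delete-one measure does as well. We have not determined the exact logarithmic factors away from the threshold, nor treated misspecified or singular networks.

## Mathematical Appendix

Let $P_m$ denote the average over $m$ i.i.d. examples and $P$ the expectation. Put $L_m(w)=\frac12P_mr_w^2$ and $J=P\nabla f_{w^*}\nabla f_{w^*}^\top$. By Assumption 2, the eigenvalues of $J$ lie in $[K^{-2},K]$, and
$$\frac{|w-v|}K\le\|f_w-f_v\|_2\le\sqrt K\,|w-v|,\qquad\Big|ISE(w^*+d)^{1/2}-|J^{1/2}d|\Big|\le\frac K2|d|^2.\tag{3}$$

Call a family $F_\theta(Z)$, continuous in $\theta=(w,a)\in\mathbf W\times\mathbf W$, *regular* if
$$\|F_\theta\|_e\le C\quad\text{and}\quad\|F_\theta-F_{\theta'}\|_e\le C|\theta-\theta'|.$$
Integrating the gradient along a segment shows that $f_w-f_v$ has sub-Gaussian norm at most $C|w-v|$. Products of two sub-Gaussian variables are subexponential, so the following families are regular:
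$$r_w,\qquad r_w\,a\cdot\nabla f_w,\qquad(a\cdot\nabla f_w)^2-r_w\,a\cdot\nabla^2f_w\,a,\qquad\psi(\varepsilon)\,a\cdot\nabla f_{w^*}.$$

Let $\chi_B(x)$ be the point of $[-B,B]$ nearest to $x$, and let $\tau_B(x)=x-\chi_B(x)$. Both functions are odd, and $\tau_0$ is the identity.

**Lemma A** *Let $F$ be regular and $B\ge0$. Then $P\tau_B(F_\theta)$ is $Ce^{-cB}$-Lipschitz in $\theta$. For $t\ge1$, with probability at least $1-e^{-t}$,*
$$\sup_\theta|(P_m-P)\tau_B(F_\theta)|\le C\left(e^{-cB}\sqrt{\frac{p+t}m}+\frac{p+t}m\right).$$
*Hence the supremum has $L^4$ norm at most $C(e^{-cB}\sqrt{p/m}+p/m)$.*

**Proof** The increment of $\tau_B(F)$ is at most $|F_\theta-F_{\theta'}|$. It vanishes unless $\max(|F_\theta|,|F_{\theta'}|)>B$, an event of probability at most $4e^{-cB}$. By Cauchy-Schwarz, for integers $k\ge1$,
$$E|\tau_B(F_\theta)-\tau_B(F_{\theta'})|^k\le k!\,e^{-cB}(C|\theta-\theta'|)^k.$$
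The case $k=1$ is the Lipschitz claim. For $V_\theta=(P_m-P)\tau_B(F_\theta)$, Bernstein's inequality gives
$$\Pr\big(|V_\theta-V_{\theta'}|>(\alpha_1\sqrt u+\alpha_2u)|\theta-\theta'|\big)\le2e^{-u},\qquad\alpha_1=\frac{Ce^{-cB}}{\sqrt m},\quad\alpha_2=\frac Cm.$$
By [19, Theorem 3.5 and inequality (4)], a continuous process on $\mathbf W\times\mathbf W$ with such increments satisfies
$$\sup_\theta|V_\theta-V_{\theta_0}|\le C\big(\alpha_1\sqrt{p+t}+\alpha_2(p+t)\big)$$
with probability at least $1-e^{-t}$. The single variable $V_{\theta_0}$ is bounded by the same Bernstein argument. $\square$

Define $R_m(w,v)=L_m(w)-L_m(v)-\nabla L_m(v)\cdot(w-v)$. Expanding the square gives
$$R_m(w,v)=\tfrac12P_m(f_w-f_v)^2-P_m\big[r_v\{f_w-f_v-\nabla f_v\cdot(w-v)\}\big].\tag{4}$$
The expression in braces has absolute value at most $K|w-v|^2/2$. Put $\rho=1/(8K^4)$.

**Lemma B** *There is $\kappa\in(0,1/8]$, depending only on $K$, such that for $m\ge Cp$ the following event $\mathcal E_m$ has probability at least $1-e^{-cm}$:*
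$$\|\nabla^2L_m(w)\|\le1/\kappa\ \text{ and }\ R_m(w,v)\ge\kappa|w-v|^2\quad\text{for all }w\in\mathbf W,\ |v-w^*|\le3\rho.$$
*On $\mathcal E_m$, the eigenvalues of $\nabla^2L_m(v)$ are at least $2\kappa$ for these $v$.*

**Proof** Let $H(w)=E\nabla^2L_m(w)$, which is bounded by $C$ and $C$-Lipschitz by regularity. Let $D_m=\sup_w\|\nabla^2L_m(w)-H(w)\|$. By Lemma A, $D_m\le1/(4K^2)$ with the stated probability.

By (3) and (4), $ER_m(w,v)\ge|w-v|^2/(4K^2)$ when $|v-w^*|\le3\rho$. Taylor's formula gives $|R_m-ER_m|\le D_m|w-v|^2/2$. This proves the first assertion, and letting $w\to v$ proves the second. $\square$

**Proof of Lemma 1** Put $d=\hat w_m-w^*$ and $\Gamma=\nabla L_m(w^*)$. By Lemma A, $\|\Gamma\|_4+\|D_m\|_4\le C\sqrt{p/m}$. On $\mathcal E_m$ we have $\kappa|d|\le|\Gamma|$, and always $|d|\le2$. This gives the first claim.

If $|d|<1/2$, then $\nabla L_m(\hat w_m)=0$. Since $H(w^*)=J$, it follows that $|\Gamma+Jd|\le C(D_m+|d|)|d|$. If $|d|\ge1/2$, then $|\Gamma+Jd|\le C(|\Gamma|+|d|)|d|$. Thus $\|\Gamma+Jd\|_2\le Cp/m$. The second claim follows from (3) and $E|J^{-1/2}\Gamma|^2=\sigma^2p/m$. $\square$

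**Proof of Lemma 2** The left side equals $E[u\cdot T_I]$ for some measurable $u=u(\hat w,Z_{I^c})$ with $|u|\le1$ everywhere. For $i\in I$, put $u_i=u(\hat w_{-i},Z_{I^c})$.

The vector $s_i$ is symmetrically distributed and independent of $u_i$, so $E\chi_B(u_i\cdot s_i)=0$. Therefore
$$E\chi_B(u\cdot s_i)=E[\chi_B(u\cdot s_i)-\chi_B(u_i\cdot s_i)]\le2B\Pr(\hat w\ne\hat w_{-i}).$$
The remainder $\sum_{i\in I}\tau_B(u\cdot s_i)$ is at most $\sup_{|a|\le1}\sum_{i\in I}\tau_B(a\cdot s_i)$. These summands are centered by symmetry, so Lemma A bounds the expected supremum by $Ce^{-cB}\sqrt{p|I|}+Cp$. The remainder vanishes if $|s_1|\le B$. $\square$

**Proof of Theorem 1** Draw $w^*$ from the density $\pi(w)\propto(\frac12-|w|)_+^2$. Polar coordinates give
$$E|\nabla\log\pi|^2=8(p+1)(p+2)\le(7p)^2.$$
Put $d=\hat w-w^*$ and $T=\sum_{i=1}^Ns_i$. For $t>0$, let $\varphi=d\min(1,t/|d|)$. As a function of $d$, this is bounded and Lipschitz, with divergence at least $p\,1\{|d|<t\}$ almost everywhere.

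The joint density $\pi(w)\prod_iq(y_i-f(x_i,w))$ is Lipschitz and compactly supported in $w$, with logarithmic gradient $\nabla\log\pi+T$. Integrating by parts in $w$, with the data and $U$ fixed, gives
$$p\Pr(|d|<t)\le E[\varphi\cdot T]+7p\|\varphi\|_2.\tag{5}$$

Given $w^*$, the vector $\varphi$ is a function of $\hat w$ of length at most $t$. For any $t>2\|d\|_2$, inequality (5) and Lemma 2 with $I=\{1,\dots,N\}$ therefore give
$$\tfrac34p\le t\big(2Bn+Ce^{-cB}\sqrt{pN}+Cp\big).$$
Taking $B=0$ yields $\|d\|_2\ge c\sqrt{p/N}$. Taking $B=C\log(e+pN/n^2)$ makes $e^{-cB}\sqrt{pN}\le n$ and yields $\|d\|_2\ge cp/(Bn)$. If $|s_1|\le K$, take $B=K$ and use the last sentence of Lemma 2. Finally, $IMSE(\hat w)\ge\|d\|_2^2/K^2$ by (3). $\square$

**Proof of Theorem 2** Keep the prior and the notation of the last proof, with $t=(p/N)^{1/3}$. We may assume that $t$ is below a small constant and that $E[ISE(\hat w)]\le2\sigma^2p/N$, since otherwise there is nothing to prove. Then $\|d\|_2^2\le Ct^3$, and (5) gives $E[\varphi\cdot T]\ge p(1-Ct)$.

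We have $ISE(\hat w)^{1/2}\ge(1-Ct)|J^{1/2}\varphi|$ pointwise. For $|d|\le K^{3/2}t$ this follows from the second part of (3). For larger $d$, the left side is at least $|d|/K\ge\sqrt K\,t\ge|J^{1/2}\varphi|$.

Put $\eta=\sigma^2J^{-1/2}T/N$. Since $\psi(\varepsilon)=\varepsilon/\sigma^2$, we have $E|\eta|^2=\sigma^2p/N$. Hence
$$E|J^{1/2}\varphi|^2=E|J^{1/2}\varphi-\eta|^2+\frac{2\sigma^2}NE[\varphi\cdot T]-\frac{\sigma^2p}N\ge E|J^{1/2}\varphi-\eta|^2+(1-Ct)\frac{\sigma^2p}N.$$
If $N/n$ is at most a constant, then $pN/n^2\le Ct$ and we are done. Otherwise it suffices to show, for each fixed $w^*$, that
$$E|J^{1/2}\varphi-\eta|^2\ge c\,\frac pN\min\{1,pN/n^2\}.\tag{6}$$

Fix a small $\delta>0$, and choose $B\ge1$ so that $Ce^{-cB}\le\delta$ in Lemma 2. Put
$$m=\Big\lfloor\min\big\{N,\ (\delta/4B)^2\,pN^2/n^2\big\}\Big\rfloor.$$
Since $N/p$ and $N/n$ exceed large constants, we have $m\ge p$, and the term $Cp$ in Lemma 2 is at most $\delta\sqrt{pm}$. Among $\lfloor N/m\rfloor$ disjoint blocks of $m$ indices, some block $I$ satisfies
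$$\sum_{i\in I}\Pr(\hat w\ne\hat w_{-i})\le2nm/N.$$
For $\bar T=E[T_I\mid\hat w,Z_{I^c}]$, Lemma 2 now gives $E|\bar T|\le3\delta\sqrt{pm}$. Lemma A gives $\|\bar T\|_4\le\|T_I\|_4\le C\sqrt{pm}$. By Hölder's inequality,
$$E|\bar T|^2\le(E|\bar T|)^{2/3}(E|\bar T|^4)^{1/3}\le C\delta^{2/3}pm.$$
Since $E|T_I|^2=m\operatorname{tr}J/\sigma^2\ge cpm$, a small enough $\delta$ gives $E|T_I-\bar T|^2\ge cpm$.

The vector $V=NJ\varphi/\sigma^2-T_{I^c}$ is a function of $(\hat w,Z_{I^c})$. Consequently
$$E|J^{1/2}\varphi-\eta|^2\ge\frac c{N^2}E|T_I-V|^2\ge\frac c{N^2}E|T_I-\bar T|^2\ge\frac{cpm}{N^2},$$
which implies (6). $\square$

**Proof of Lemma 3** The variables (1) are independent exponentials with total rate $\sum_a(N\bar\omega_a)^m$. Each wins with probability proportional to its rate. The rates lie in $[B^m,(3B)^m]$, which gives the bound on $\Pr(\hat{\mathbf i}=\mathbf i)$.

Also $\Pr(\hat a=a)\le(\bar\omega_a/\bar\omega_*)^m$, so for $u\ge0$,
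$$\Pr\big(m\log(\bar\omega_*/\bar\omega_{\hat a})>\log|\mathbf A|+u\big)\le e^{-u}.$$
The variable $V=\Lambda\sum_a(N\bar\omega_a)^m$ is standard exponential, and
$$m\,|\log(\hat\omega/\bar\omega_*)|\le\log|\mathbf A|+|\log V|.$$
To finish, use $|x-y|\le3B|\log(x/y)|$ for $x,y\in[B,3B]$. $\square$

**Proof of Theorem 3** Put $\delta=\kappa^2/4$ and $\lambda=\sqrt{1-\kappa^2}$. Let $\mathbf A$ be a $\delta$-net of the unit sphere with $|\mathbf A|\le(3/\delta)^p$. Put
$$B=B_0\log\big(e+n^2/(pN)\big),\qquad\Delta=Bp/n,$$
where $B_0$ is a large constant. In particular $e^{-cB}\sqrt{p/N}\le p/n$. Small constants $\beta,\gamma,\rho_1$, depending only on $K$, are fixed in Step 4.

Let $k_*$ be the largest integer with $\gamma n\lambda^{k_*-1}\ge1$. For $1\le k\le k_*$, put $m_k=\lfloor\gamma n\lambda^{k_*-k}\rfloor$. Then
$$m_k\ge\tfrac12\gamma n\lambda^{k_*-k},\qquad\lambda^{k_*}<\frac1{\gamma n},\qquad\frac{\gamma n}2\le\bar m:=\sum_km_k\le\frac{\gamma n}{1-\lambda}.\tag{7}$$
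Let $I_0$ consist of the first $n_0=\lfloor n/2\rfloor$ indices, and let $I_1$ consist of the next $\lfloor\beta n\rfloor$.

*Step 1: the score.* The auxiliary variable $U$ consists of independent standard exponentials $U_{k,a,\mathbf i}$, for $k\le k_*$, $a\in\mathbf A$ and $\mathbf i\in\{1,\dots,N\}^{m_k}$.

A *script* is a list of pairs $(a_k,\mathbf i_k)_{k\le k_*}$ together with a set $I_3\subset I_1$. Let $I_2$ be the set of entries of its tuples that lie outside $I_0$. The *support* of the script is $S=I_0\cup I_2\cup I_3$. For small $\beta$ and $\gamma$, we have $|S|\le n$.

Given a script, put $w_0=l(Z_{I_0})$, and let $\Pi$ be the projection onto $\{w\in\mathbf W:|w-w_0|\le2\rho\}$. For $k=1,\dots,k_*$, proceed as follows.

- Define $\omega_a=2B+\chi_B(r_w\,a\cdot\nabla f_w)$ at $w=w_{k-1}$.
- Let $\Lambda_k$ be the value (1) of the pair $(a_k,\mathbf i_k)$, using $U_{k,a_k,\mathbf i_k}$.
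- Let $\hat\omega_k$ be the point of $[B,3B]$ nearest to $\Lambda_k^{-1/m_k}/N$.
- Put $\hat G_k=(\hat\omega_k-2B)a_k$ and $w_k=\Pi(w_{k-1}+\kappa\hat G_k)$.

Finally, put $w^\circ=w_{k_*}$ and $h_i=(Y_i-f(X_i,w^\circ))\nabla f(X_i,w^\circ)$. The *key* of the script is
$$\Big(\Lambda_1,\dots,\Lambda_{k_*},\ \Big|\sum_{i\in S}h_i\Big|\Big).$$
It depends on the data only through $Z_S$. Define $\Phi(S,Z_S,U)$ to be the least key of a script with support $S$, or $(\infty,\dots,\infty)$ if there is none. This is a self-score.

Minimizing $\Phi$ amounts to minimizing the key over all scripts. Races almost surely have no ties. The minimizing script therefore consists of the winner of each race in turn, followed by a set $I_3$ that minimizes the last coordinate. All notation now refers to this script. Lemma 3 applies to race $k$ conditionally on the data and the earlier races, so its error $\zeta_k$ satisfies $\|\zeta_k\|_2\le CBp/m_k$.

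*Step 2: the races approximate gradients.* Let
$$\Xi=\sup_{w,a}|(P_N-P)\tau_B(r_w\,a\cdot\nabla f_w)|.$$
By Lemma A, $\|\Xi\|_2\le Cp/n$. The mean $P\tau_B(r_w\,a\cdot\nabla f_w)$ vanishes at $w^*$ by symmetry and is $Ce^{-cB}$-Lipschitz. In race $k$, with $G=-\nabla L_N(w_{k-1})$, we thus have
$$|\bar\omega_a-2B-a\cdot G|\le b_k:=\Xi+Ce^{-cB}|w_{k-1}-w^*|\quad\text{for all }a\in\mathbf A.$$
Put $e_k=b_k+\zeta_k$. Since $\max_{a\in\mathbf A}a\cdot G\ge(1-\delta^2/2)|G|$,
$$|G|-a_k\cdot G\le\tfrac12\delta^2|G|+2e_k,\qquad\big|\hat\omega_k-2B-|G|\big|\le\tfrac12\delta^2|G|+e_k.$$
The first inequality gives
$$\big|G-|G|a_k\big|^2=2|G|(|G|-a_k\cdot G)\le(\delta|G|+2e_k/\delta)^2.$$
Combining this with the second gives
$$|\hat G_k-G|\le2\delta|G|+3e_k/\delta.\tag{8}$$

*Step 3: the descent converges.* Let $\mathcal G$ be the event that $\mathcal E_N$ holds and that both $w_0$ and $\hat w_N$ lie within $\rho$ of $w^*$. By Lemma B and the fourth-moment bound of Lemma 1, $\Pr(\mathcal G^c)\le C(p/n)^2$.

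On $\mathcal G$, all iterates lie within $3\rho$ of $w^*$, the projection $\Pi$ fixes $\hat w_N$, and $\nabla L_N(\hat w_N)=0$. Put $x_k=|w_k-\hat w_N|$. By Lemma B, $|G|\le x_{k-1}/\kappa$, and an exact gradient step of size $\kappa$ multiplies the distance to $\hat w_N$ by at most $1-2\kappa^2$. By (8), for $B_0$ large,
$$\begin{aligned}x_k&\le(1-2\kappa^2+2\delta)\,x_{k-1}+3\kappa e_k/\delta\\&\le\lambda^2x_{k-1}+C\big(\Xi+e^{-cB}|\hat w_N-w^*|+\zeta_k\big).\end{aligned}$$
Iterating and using (7),
$$\|x_{k_*}1_{\mathcal G}\|_2\le2\lambda^{2k_*}+C\sum_k\lambda^{2(k_*-k)}\Big(\frac pn+\frac{Bp}{m_k}\Big)\le C\Delta/\gamma.\tag{9}$$

*Step 4: the subset's own fit is close to $w^\circ$.* For a set $I$ of indices, put
$$\Omega(I)=\sup_{w,a\in\mathbf W}\sum_{i\in I}\big(|r_w|+|r_w\,a\cdot\nabla f_w|\big)(Z_i).$$
We claim that there are constants $c_1,C_1$, independent of $\beta,\gamma,\rho_1$, with the following property. For small enough $\rho_1\le\rho$ and large enough $n/p$, the three statements below hold outside an event of probability at most $C\Delta^2$, where this $C$ may depend on $\beta,\gamma,\rho_1$.

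(a) The events $\mathcal G$ and $\mathcal E_{n_0}$ hold, $|w^\circ-w^*|\le\rho_1$, and $|\sum_{I_0}h_i|\le C_1\rho_1n$.

(b) $\Omega(I_1)\le C_1\beta n$ and $\Omega(I_2)\le C_1\gamma n$.

(c) With $I_1'=\{i\in I_1:|h_i|\le C_1\sqrt p\}$, every unit vector $a$ satisfies $\sum_{I_1'}(a\cdot h_i)_+\ge c_1\beta n$.

For (a), the bound on $w^\circ$ follows from (9), Lemma 1 and Markov's inequality. By Lemma A, $|\nabla L_{n_0}(w^*)|\le\rho_1$ except with probability $C(p/n)^2$. On $\mathcal E_{n_0}$ it follows that $|\nabla L_{n_0}(w^\circ)|\le\rho_1+\rho_1/\kappa$.

For (b), Lemma A shows that a fixed set $I$ has $\Omega(I)\le C(|I|+p+t)$ except with probability $e^{-t}$. Taking $t=\beta n$ handles $I_1$. By Lemma 3, given the data, any particular sequence of tuples wins with probability at most $(3/N)^{\bar m}$. Summing over the $N^{\bar m}$ sequences, with $t=2\bar m$, gives
$$\Pr\big(\Omega(I_2)>C(3\bar m+p)\big)\le(3e^{-2})^{\bar m}.$$
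Together with (7), this handles $I_2$.

For (c), take a large constant $L$ and put
$$F_{w,a}=1\{|\nabla f_{w^*}|\le L\sqrt p\}\,\min\big\{(r_w\,a\cdot\nabla f_w)_+,\ (L-|r_w|)_+\big\}.$$
This family is regular. For a unit vector $a$, the variable $V=\varepsilon\,a\cdot\nabla f_{w^*}$ is symmetric, with $EV^2\ge K^{-4}$ and $\|V\|_e\le K$. Hölder's inequality gives $EV_+\ge c$.

We have $F_{w^*,a}=V_+$ unless $|\nabla f_{w^*}|>L\sqrt p$ or $|V|+|\varepsilon|>L$. This event has probability at most $C/L^2$, so $PF_{w^*,a}\ge c-C/L\ge c/2$ for a suitable $L$. By Lemma A, except with probability $e^{-c\beta n}$, we have $\sum_{I_1}F_{w,a}(Z_i)\ge c_1\beta n$ for all $|w-w^*|\le\rho_1$ and all unit $a$. Finally, $F_{w^\circ,a}(Z_i)\le(a\cdot h_i)_+$, and it vanishes unless $|h_i|\le L(L\sqrt p+2K)$. This proves (c).

Now choose $\beta$, and then $\gamma$ and $\rho_1$, so that
$$KC_1(\beta+\gamma)\le\kappa/6,\qquad C_1(2\gamma+\rho_1)\le c_1\beta,\qquad\beta+\frac\gamma{1-\lambda}\le\frac12.$$
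Suppose that (a), (b) and (c) hold. The compact convex set
$$\Big\{\sum_{i\in I_1'\setminus I_2}u_ih_i:\ 0\le u_i\le1\Big\}$$
has support function at least $(c_1\beta-C_1\gamma)n$ in every unit direction. It therefore contains the ball of that radius about the origin. In particular it contains $-\sum_{I_0\cup I_2}h_i$, whose length is at most $C_1(\rho_1+\gamma)n$.

We round as in discrepancy theory [20]. The coefficient vectors $u$ representing this point form a polytope cut from a cube by $p$ equations. A vertex of the polytope has at most $p$ fractional coordinates. Round these independently to $0$ or $1$, preserving their means. The mean squared error in the sum is at most $p\cdot C_1^2p$. Hence some choice of $I_3$ makes the last coordinate of the key at most $C_1p$, and so
$$\Big|\sum_{i\in\hat S}h_i\Big|\le C_1p.$$

Let $x=|l(Z_{\hat S})-w^\circ|$, and compare half the sum of squared errors on $\hat S$ at these two weight vectors. Lemma B applies to $I_0$. By (4), each remaining example contributes at least $-K|r_{w^\circ}(Z_i)|x^2/2$ beyond its linear term. Thus
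$$0\ge-C_1p\,x+\Big(\kappa n_0-\frac K2\big(\Omega(I_1)+\Omega(I_2)\big)\Big)x^2\ge-C_1p\,x+\frac{\kappa n}4x^2,$$
so that $x\le Cp/n$.

Combining this with (9), and bounding distances by $2$ on the exceptional event, proves (2). The bound on $IMSE^*_{N,n}$ follows from (3), Lemma 1 and $\Delta\le C(p/n+\sqrt{p/N})$. $\square$

**Proof of Theorem 4** Put $\nu=n^2/(pN)$. By Lemma 1, $IMSE_N\sim\sigma^2p/N$. Passing to subsequences, we may suppose that $\nu$ converges in $[0,\infty]$.

If $\nu\to0$, Theorem 1 gives
$$\frac{IMSE^*_{N,n}}{IMSE_N}\ge\frac c{\nu\log^2(e+1/\nu)}\to\infty.$$
Otherwise $n/p=\sqrt{\nu N/p}\to\infty$, so Theorem 3 applies. Together with Theorem 2 and (3), it gives
$$1+c\min\{1,1/\nu\}-o(1)\le\frac{IMSE^*_{N,n}}{IMSE_N}\le\Big(1+\frac{C\log(e+\nu)}{\sqrt\nu}\Big)^2.$$
If the limit of $\nu$ is positive and finite, the ratio stays bounded and bounded away from $1$. If $\nu\to\infty$, the ratio tends to $1$. These three cases give both equivalences. $\square$

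**Proof of Proposition 1** Call a block of $n$ inputs *good* if
$$P_n(f_w-f_{w^*})^2\ge2\kappa|w-w^*|^2\quad\text{for all }w\in\mathbf W.$$
A block of i.i.d. inputs is good with probability at least $1-2e^{-cn}\ge1/2$. To see this, apply Lemma B with noise $\varepsilon$ and with noise $-\varepsilon$, and average (4) at $v=w^*$.

Sort the examples by increasing $|\varepsilon_i|$, and form $\lfloor N/n\rfloor$ consecutive blocks of size $n$. The sorted inputs are i.i.d. and independent of the noise. On the $j$th block $S$, the least-squares fit satisfies $P_n(f_{l(Z_S)}-f_{w^*})^2\le4|\varepsilon|_{(jn)}^2$. If the block is good, this gives
$$|l(Z_S)-w^*|\le C\min\{1,|\varepsilon|_{(jn)}\}.$$
Since $\Pr(|\varepsilon|\le t)\ge c\min(1,t)$, comparison with uniform order statistics bounds the second moment of the right side by $C(jn/N)^2$. Using the first good block, we obtain
$$E\min_{|S|=n}|l(Z_S)-w^*|^2\le C\sum_{j\ge1}2^{-j}(jn/N)^2+4\cdot2^{-\lfloor N/n\rfloor}\le C(n/N)^2.$$

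Let $y=\min_{|S|=n}|l(Z_S)-w^*|$ and $x=|l(Z_{\tilde S})-w^*|$. Let $\Gamma=\nabla L_M(w^*)$, computed on the hold-out set. On the event $\mathcal E_M$ for that set, the choice of $\tilde S$ implies
$$\kappa x^2-|\Gamma|x\le|\Gamma|y+y^2/\kappa.$$
Hence $x^2\le C(y^2+|\Gamma|^2)$. The result follows from $E|\Gamma|^2\le Cp/M$, the bound $\Pr(\mathcal E_M^c)\le e^{-cM}$, and (3). $\square$
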